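\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of Nakatsukasa's perturbation bound for eigenvalues of
2-by-2 block Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nakatsukasa's blockwise bound on the change of an
eigenvalue of a 2-by-2 block Hermitian matrix $A$ under a Hermitian
perturbation $E$. The original proof integrates the derivative of the
eigenvalue along $A+tE$ and treats multiple eigenvalues separately. Ours
examines a single Ritz vector, and uses only the min-max principle and Weyl's
theorem. It also yields a slightly stronger result: the distance from the
eigenvalue to the spectrum of the block $A_{22}$ need only exceed
$\|E_{22}\|_2$ rather than $2\|E\|_2$, and the same replacement can be made in
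the bound.
\end{abstract}

\section{Introduction}
By Weyl's theorem, a Hermitian perturbation $E$ moves each eigenvalue of a
Hermitian matrix $A$ by at most $\|E\|_2$. Much more can be said when the
individual blocks are taken into account. Let
\begin{equation}\label{blocks}
A=\begin{bmatrix}A_{11}&A_{21}^H\\A_{21}&A_{22}\end{bmatrix}
\quad\mbox{and}\quad
E=\begin{bmatrix}E_{11}&E_{21}^H\\E_{21}&E_{22}\end{bmatrix}
\end{equation}
be $n$-by-$n$ Hermitian matrices with the same partition. Write $\lambda_i$ and
$\widehat\lambda_i$ for the $i$th smallest eigenvalues of $A$ and $A+E$, and put
\[
g_i=\min_j|\lambda_i-\lambda_j(A_{22})|.
\]

The case in which $A_{21}$, $E_{11}$ and $E_{22}$ vanish is classical. There
$|\lambda_i-\widehat\lambda_i|\le\|E_{21}\|_2^2/g_i$ whenever $g_i>0$
\cite{mathias}, a bound later sharpened by Li and Li \cite{lili}. For the
general form \eqref{blocks}, Nakatsukasa \cite[Thm.~1]{nak10},
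\cite[Thm.~3.2]{nak12} proved that
\begin{equation}\label{nak}
|\lambda_i-\widehat\lambda_i|\le
\|E_{11}\|_2+2\|E_{21}\|_2\tau_i+\|E_{22}\|_2\tau_i^2
\quad\mbox{if}\quad
\tau_i:=\frac{\|A_{21}\|_2+\|E_{21}\|_2}{g_i-2\|E\|_2}>0.
\end{equation}
Lazzarino, Al Daas and Nakatsukasa \cite{lan} deduced from \eqref{nak} a bound
for singular values. Other bounds for 2-by-2 block matrices appear in
\cite{wlp}.\footnote{We have seen only the abstract of \cite{wlp}, and make no
comparison with its contents.}

The only earlier proof of \eqref{nak} that we know is the original one. It
writes the derivative of $\lambda_i(A+tE)$ as $x(t)^HEx(t)$ for a unit
eigenvector $x(t)$, bounds the lower block of $x(t)$ uniformly in $t$, and
integrates over $[0,1]$. Since eigenvalues may coincide along the path, it also
needs the first-order perturbation theory of multiple eigenvalues
\cite[App.~A]{nak10}. This method remains in use for related problems
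\cite{hn,zl}. Zhang and Li \cite[Lem.~2.1]{zl} justify it in detail by
combining absolute continuity with Kato's perturbation expansion.

The purpose of this note is to prove \eqref{nak} without following a path. We
keep Nakatsukasa's plan of first showing that a vector has a small lower block
and then estimating a quadratic form at that vector. However, we replace the
family $x(t)$ by one Ritz vector. Derivatives, integrals and perturbation
expansions then disappear, no gap has to be tracked as the matrix varies, and
multiplicities play no role. We do not treat the tridiagonal results of
\cite{nak10}.

Section \ref{prelim} constructs the vector. Section \ref{secblock} deduces
\eqref{nak}, in a slightly stronger form.

Notation: $\lambda_i(X)$ is the $i$th smallest eigenvalue of a Hermitian matrix
$X$, counted with multiplicity. The norm $\|\cdot\|_2$ is the Euclidean norm
for vectors and the spectral norm for matrices.

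\section{Preliminaries}\label{prelim}
We use two textbook facts about $n$-by-$n$ Hermitian matrices $X$ and $Y$
\cite[Ch.~IV]{ss}. The min-max principle gives
\begin{equation}\label{minmax}
\lambda_i(X)\le\lambda_{\max}(Q^HXQ)
\quad\mbox{for every $Q\in\mathbb{C}^{n\times i}$ with $Q^HQ=I$},
\end{equation}
and Weyl's theorem states that $|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|_2$.

The following lemma bounds the change in an eigenvalue by the value of the
perturbation at one approximate eigenvector. It involves no block structure.

\begin{lem}\label{ritz}
Let $A$ and $F$ be $n$-by-$n$ Hermitian matrices, let $1\le i\le n$, and write
$\lambda_i=\lambda_i(A)$. There is a unit vector $x$ such that
\begin{equation}\label{two}
|\lambda_i(A+F)-\lambda_i|\le|x^HFx|
\quad\mbox{and}\quad
\|(A-\lambda_iI)x\|_2\le\|Fx\|_2.
\end{equation}
\end{lem}
{\sc proof.}
The inequalities \eqref{two} are unchanged if we add a real multiple of $I$ to
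$A$, or replace $(A,F,i)$ by $(-A,-F,n+1-i)$. So we may assume that
$\lambda_i=0\le\lambda_i(A+F)$.

Take $Q\in\mathbb{C}^{n\times i}$ with $Q^HQ=I$ and $AQ=Q\Lambda$, where
$\Lambda=\diag(\lambda_1,\dots,\lambda_i)$. The entries of $\Lambda$ are
nonpositive. Let $\mu$ be the largest eigenvalue of
$Q^H(A+F)Q=\Lambda+Q^HFQ$, let $y$ be a unit eigenvector for $\mu$, and put
$x=Qy$. By \eqref{minmax},
\[
0\le\lambda_i(A+F)\le\mu=y^H\Lambda y+x^HFx\le x^HFx,
\]
which gives the first inequality. Since $\lambda_j\le0\le\mu$ for $j\le i$, we
have $|\lambda_j|\le\mu-\lambda_j$ for these $j$. The eigenvalue equation
$(\mu I-\Lambda)y=Q^HFx$ therefore gives the second:
\[
\|Ax\|_2=\|\Lambda y\|_2\le\|(\mu I-\Lambda)y\|_2=\|Q^HFx\|_2\le\|Fx\|_2.
\tag*{$\square$}
\]

The range of $Q$ is the trial subspace of the usual proof of Weyl's theorem.
Eldridge, Belkin and Wang \cite[Thm.~6]{ebw} obtain a one-sided refinement of
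that theorem by assuming a bound on $|x^HFx|$ for all unit vectors in such a
subspace. The additional observation here is that the maximizing vector
satisfies the residual bound in \eqref{two}, so no other vector in the subspace
has to be controlled.

\section{2-by-2 block case}\label{secblock}
We now apply Lemma \ref{ritz} to $E$ with its leading block removed.

\begin{thm}\label{main}
Let $A$ and $E$ be Hermitian matrices as in \eqref{blocks}. For every $i$ with
$g_i>\|E_{22}\|_2$,
\begin{equation}\label{result}
|\lambda_i-\widehat\lambda_i|\le
\|E_{11}\|_2+2\|E_{21}\|_2\rho_i+\|E_{22}\|_2\rho_i^2,
\quad\mbox{where}\quad
\rho_i=\frac{\|A_{21}\|_2+\|E_{21}\|_2}{g_i-\|E_{22}\|_2}.
\end{equation}
In particular, \eqref{nak} holds for every $i$ with $\tau_i>0$.
\end{thm}
{\sc proof.}
Let $F=E-\diag(E_{11},0)$, and let
$x=\begin{bmatrix}x_1\\x_2\end{bmatrix}$ be the unit vector of
Lemma \ref{ritz}, partitioned as in \eqref{blocks}. The lower block of
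$(A-\lambda_iI)x$ is $(A_{22}-\lambda_iI)x_2+A_{21}x_1$, while
\[
Fx=\begin{bmatrix}E_{21}^Hx_2\\E_{21}x_1\end{bmatrix}
+\begin{bmatrix}0\\E_{22}x_2\end{bmatrix}.
\]
Since $\|x_1\|_2^2+\|x_2\|_2^2=1$, the second inequality in \eqref{two} gives
\begin{equation}\label{lower}
g_i\|x_2\|_2-\|A_{21}\|_2\le\|(A-\lambda_iI)x\|_2\le\|Fx\|_2
\le\|E_{21}\|_2+\|E_{22}\|_2\|x_2\|_2.
\end{equation}
Hence $\|x_2\|_2\le\rho_i$. By Weyl's theorem for $A+E$ and $A+F$, and the
first inequality in \eqref{two},
\[
|\lambda_i-\widehat\lambda_i|\le\|E_{11}\|_2+|x^HFx|
\le\|E_{11}\|_2+2\|E_{21}\|_2\|x_2\|_2+\|E_{22}\|_2\|x_2\|_2^2,
\]
and \eqref{result} follows. Finally, if $\tau_i>0$ then
$g_i>2\|E\|_2\ge\|E_{22}\|_2$, so \eqref{result} applies with
$0\le\rho_i\le\tau_i$. This proves \eqref{nak}.\hfill$\square$
\bigskip

We close with two comments.
\begin{itemize}
\item The leftmost inequality in \eqref{lower} is the block-row estimate of
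\cite[Lem.~2]{nak10}, written for a vector with a nonzero residual. Estimates
of this kind go back to Davis and Kahan \cite{dk}. In \cite{nak10} the estimate
is applied to $A+tE$, so both the eigenvalue and the spectrum of the trailing
block move. This costs $\|E\|_2+\|E_{22}\|_2\le2\|E\|_2$ in the denominator.
Here it is applied to $A$ itself, which is why Theorem \ref{main} places no
restriction on the size of $E_{11}$ or $E_{21}$.

\item Theorem \ref{main} becomes false if $\|E_{22}\|_2$ is replaced, in the
hypothesis and in the denominator of $\rho_i$, by $c\|E_{22}\|_2$ for a constant
$0\le c<1$. To see this, choose $s>1$ with $cs<1$, and let $A=\diag(0,1)$ and
$E=\diag(0,-s)$. Then $g_1=1>c\|E_{22}\|_2$ and the resulting bound would be
zero, whereas $|\lambda_1-\widehat\lambda_1|=s-1>0$.
\end{itemize}

\end{document}
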